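\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand\eps{\varepsilon}
\newcommand\pr{\mathbf P}
\newcommand\Erw{\mathbf E}
\newcommand\one{\mathbf 1}
\newcommand\cB{\mathcal B}
\newcommand\cC{\mathcal C}
\newcommand\cG{\mathcal G}
\newcommand\cH{\mathcal H}
\newcommand\Zfar{Z_{\mathrm{far}}}

\begin{document}

\title{A short proof of hypergraph colorability up to condensation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Simplifying an argument of Ayre, Coja-Oghlan and Greenhill [Random Structures and Algorithms, 2019],
we give a short proof that the $q$-colorability threshold of random $k$-uniform hypergraphs is asymptotically at least
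$(q^{k-1}-1/2)\ln q-\ln2$ whenever $k\geq3$ and $q$ exceeds an absolute constant.
This is slightly stronger than their theorem.
\end{abstract}

\section{Introduction}

In several random constraint satisfaction problems the plain second moment method fails shortly before the
condensation transition predicted in~\cite{pnas}. Closing this gap has usually required two long arguments:
a structural study of the solutions close to a planted one, and a delicate optimization over the possible
overlaps of two solutions. We show that for hypergraph coloring with many colors a brief calculation can
replace each of them.

Write $[n]=\{1,\ldots,n\}$, and let $\cG(n,k,m)$ be uniformly distributed over the simple $k$-uniform
hypergraphs on $[n]$ with $m$ edges. A \emph{$q$-coloring} is a map $[n]\to[q]$ that is constant on no edge.
Hatami and Molloy~\cite{HM} proved that for $q\geq2$ and $k\geq3$ there is a sequence $c_{q,k}(n)$ with the
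following property. For each fixed $\eta>0$, the hypergraph $\cG(n,k,m)$ has a $q$-coloring w.h.p.\ if
$m<(1-\eta)nc_{q,k}(n)$, and has none w.h.p.\ if $m>(1+\eta)nc_{q,k}(n)$.
The first moment gives $\limsup_{n\to\infty}c_{q,k}(n)\leq(q^{k-1}-1/2)\ln q$; see~\cite{DFG}.
The main theorem of Ayre, Coja-Oghlan and Greenhill~\cite[Theorem~1.1]{ACG} states that
\begin{equation}\label{eqACG}
\liminf_{n\to\infty}c_{q,k}(n)\geq(q^{k-1}-1/2)\ln q-\ln2-1.01\ln q/q
\qquad\text{for $k\geq3$ and $q>q_0(k)$.}
\end{equation}
We prove this without the last term, and with $q_0$ independent of $k$.

\begin{theorem}\label{Thm_main}
There is an absolute constant $q_0$ such that for all $k\geq3$ and $q>q_0$,
\[
\liminf_{n\to\infty}c_{q,k}(n)\geq(q^{k-1}-1/2)\ln q-\ln2.
\]
\end{theorem}

As in~\cite{ACG}, we plant a coloring and treat its cluster separately from the remaining colorings.
Both steps are then carried out differently. First, we compute the expectation of the cluster size
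multiplied by $2^{-F}$, where $F$ is the number of ways to recolor a single vertex.
Each term of this expectation is bounded by a product of independent factors.
The calculation replaces the separability, core and expansion arguments of~\cite{ACG}.
Second, we prove the required inequality for overlap matrices directly, by observing that a single row
without a large entry compensates for all the rows that have one.
This replaces the local variation argument of~\cite{ACG} and its four cases, and it also makes a Hessian
computation unnecessary. Apart from textbook facts, we use only the sharp threshold theorem that defines
$c_{q,k}(n)$.

\paragraph{Notation.}
The integers $k\geq3$ and $q>q_0$ are fixed while $n\to\infty$, and ``w.h.p.'' means with probability $1-o(1)$.
The symbols $O$, $\Theta$ and $o$ refer to this limit, and their constants may depend on $q$ and $k$.
The symbol $O_q$ refers to large $q$, and its constants are absolute. All inequalities that need $q$ to be large
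hold uniformly in $k$. We set $0\ln0=0$ and
\[
\eps=q^{1-k}\leq q^{-2},\qquad c=(q^{k-1}-1/2)\ln q-\ln2.
\]

\section{Related work}

Achlioptas and Naor~\cite{AN} reduced the second moment for random graph coloring to an entropy--energy
inequality for doubly stochastic matrices, which they proved after dropping the column constraints.
Dyer, Frieze and Greenhill~\cite{DFG} extended this approach to hypergraphs. For $k\geq4$,
Shabanov~\cite{Shabanov} sharpened the plain second moment bound, obtaining the constant $(q-1)/q$ in place of
$\ln2$, up to an error term.

The plan of going further by bounding the typical cluster size is due to Coja-Oghlan and
Zdeborov\'a~\cite{CZ}, who treated two colors and built on the use of the planted model in~\cite{AC}.
Coja-Oghlan and Vilenchik~\cite{CV} developed it for graph coloring, and~\cite{ACG} adapts their proof to
hypergraphs. We take this plan from those papers, together with the insight that each recolorable vertex
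contributes a factor of about two to the cluster size. Sorting the rows of an overlap matrix by their largest
entry also has precedents~\cite{ACG,CV,Shabanov}. Exponential weights are familiar in moment calculations from
the work of Achlioptas and Peres~\cite{AP} on $k$-SAT, where the weight counts satisfied literal occurrences.
Our contribution lies in Lemmas~\ref{Lemma_weight} and~\ref{Lemma_max} and their proofs.

By other methods, Coja-Oghlan, Kapetanopoulos and M\"uller~\cite{CKM} determined the exact condensation threshold
for a class of problems that includes hypergraph coloring. Their formula bounds the colorability threshold from
below. However, it involves a supremum over probability measures on a simplex, which would still have to be
estimated in order to recover~\eqref{eqACG}.

\section{Outline}\label{Sec_outline}

\paragraph{Balanced colorings.}
Assume that $q$ divides $n$, and put $m=\lfloor cn\rfloor$. Let $\cH$ consist of $m$ independent uniformly random
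tuples from $[n]^k$, which we call edges. We return to simple hypergraphs of arbitrary order at the end of this
section. A map $[n]\to[q]$ is \emph{balanced} if it takes each value exactly $n/q$ times.
Let $\cB$ be the set of balanced maps, and let $Z$ be the number of balanced colorings of $\cH$.
Under a balanced map a random tuple is monochromatic with probability $\eps$. Hence
$\Erw[Z]=|\cB|(1-\eps)^m$, and $\ln(1-\eps)=-\eps-\eps^2/2+O_q(\eps^3)$ gives
\begin{equation}\label{eqEZ}
\lim_{n\to\infty}\frac1n\ln\Erw[Z]=\ln q+c\ln(1-\eps)=\eps\bigl(\ln2+O_q(q^{-2}\ln q)\bigr).
\end{equation}

\paragraph{The cluster.}
Fix $\sigma\in\cB$ and write $V_i=\sigma^{-1}(i)$. Let $\pr_\sigma$ and $\Erw_\sigma$ refer to the
\emph{planted model}, that is, to $\cH$ conditioned on $\sigma$ being a coloring.
The \emph{overlap} of $\tau\in\cB$ is the doubly stochastic matrix $a(\tau)$ with entries
\[
a_{ij}(\tau)=\frac qn\,|V_i\cap\tau^{-1}(j)|\qquad(i,j\in[q]).
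\]
Call $x\in[0,1]$ \emph{large} if $x^{k-1}>0.9$. A large number exceeds $0.9$, so each row and each column of a
doubly stochastic matrix has at most one large entry.

The \emph{cluster} $\cC$ is the set of balanced colorings $\tau$ of $\cH$ such that all diagonal entries of $a(\tau)$
are large. Call $\tau\in\cB$ \emph{far} if some row of $a(\tau)$ has no large entry, and let $\Zfar$ count the far
colorings of $\cH$. If $\tau$ is not far, the positions of the large entries of $a(\tau)$ form a permutation.
Therefore
\begin{equation}\label{eqSplit}
Z=q!\,|\cC|+\Zfar.
\end{equation}
We bound the two terms in Sections~\ref{Sec_first} and~\ref{Sec_second}, respectively.

\begin{proposition}\label{Prop_first}
We have $\pr_\sigma\bigl[\,|\cC|\leq\Erw[Z]\,\bigr]=1-o(1)$.
\end{proposition}

\begin{proposition}\label{Prop_second}
We have $\Erw_\sigma[\Zfar]=O(\Erw[Z])$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{Thm_main}]
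By~\eqref{eqSplit}, the two propositions and Markov's inequality, there is a constant $K=K(q,k)$ such that
$\pr_\sigma[Z\leq K\Erw[Z]]\geq1/2$ for large $n$. We now use the harmonic mean formula (cf.~\cite{Aldous}).
Since all balanced maps are equivalent under permutations of the vertices,
\[
\pr[Z>0]=\sum_{\tau\in\cB}\pr[\tau\text{ colors }\cH]\;\Erw\bigl[Z^{-1}\bigm|\tau\text{ colors }\cH\bigr]
=\Erw[Z]\,\Erw_\sigma[Z^{-1}]\geq\frac1{2K}.
\]

Fix $0<c'<c$. Given any large integer $n'$, put $m'=\lceil c'n'\rceil$ and $n=q\lceil n'/q\rceil$.
Delete each edge of $\cH$ that repeats a vertex, contains a vertex outside $[n']$, or has the same vertex set as an
earlier edge. The expected number of deletions is $O(1)$, so w.h.p.\ at least $m'$ edges remain.
Given this event, the vertex sets of the first $m'$ of them are distributed as the edges of $\cG(n',k,m')$, by
symmetry among the $k$-subsets of $[n']$. Thus $\cG(n',k,m')$ is $q$-colorable with probability at least
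$1/(2K)-o(1)$. If $\liminf_{n\to\infty}c_{q,k}(n)$ were less than $c'$, this probability would tend to zero along a
subsequence. As $c'<c$ was arbitrary, the theorem follows.
\end{proof}

\section{The weighted first moment}\label{Sec_first}

\subsection{The planted model}

In this section we prove Proposition~\ref{Prop_first}. Take an infinite sequence of independent tuples, each
uniform among the $(1-\eps)n^k$ tuples that are not monochromatic under $\sigma$. Its first $m$ terms form the
planted model. Let $\cH^*$ be an initial segment whose length is an independent Poisson variable with mean
$(q^{k-1}-1)n\ln q$, and let $\cC^*$ be the cluster of $\sigma$ in $\cH^*$.
Since $(q^{k-1}-1)\ln q<c$, w.h.p.\ this length is at most $m$, in which case $\cC\subseteq\cC^*$.
So it suffices to bound $|\cC^*|$. In $\cH^*$ the multiplicities of the non-monochromatic tuples are independent
Poisson variables with mean
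\[
\lambda=(q/n)^{k-1}\ln q.
\]

By a \emph{move} we mean a pair $(v,j)$ with $j\in[q]$ and $v\in[n]\setminus V_j$.
A tuple \emph{blocks} $(v,j)$ if one of its entries is $v$ and the other $k-1$ lie in $V_j$.
Each move is blocked by $k(n/q)^{k-1}$ tuples. Because $k\geq3$, no tuple blocks two moves.
Hence the families of edges of $\cH^*$ that block the various moves are mutually independent.
A move is \emph{free} if no edge of $\cH^*$ blocks it, which happens with probability
\[
p=\exp\bigl(-\lambda k(n/q)^{k-1}\bigr)=q^{-k}=\eps/q.
\]
The number $F$ of free moves therefore has distribution $\mathrm{Bin}((q-1)n,p)$.

\begin{lemma}\label{Lemma_weight}
We have $\Erw\bigl[2^{-F}|\cC^*|\bigr]\leq n^q\exp(\eps q^{-3/2}n)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{Prop_first}]
Lemma~\ref{Lemma_weight} and Markov's inequality show that w.h.p.\
$|\cC^*|\leq2^Fn^{q+1}\exp(\eps q^{-3/2}n)$. By Chebyshev's inequality,
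$F\leq(1-1/q)\eps n+n^{2/3}$ w.h.p. Consequently, w.h.p.
\[
\frac1n\ln|\cC^*|\leq\eps\Bigl(\ln2-\frac{\ln2}q+q^{-3/2}\Bigr)+o(1).
\]
By~\eqref{eqEZ}, the right side is less than $\frac1n\ln\Erw[Z]$ for $q>q_0$ and large $n$.
\end{proof}

\subsection{The cluster size: proof of Lemma~\ref{Lemma_weight}}

Let $N=n-n/q$. Let $T$ be the set of integers $0\leq t\leq n/q$ for which $1-qt/n$ is large, and for $t\in T$ put
\[
p_t=p^{(1-qt/n)^{k-1}},\qquad\text{so that}\qquad p\leq p_t\leq p^{0.9}.
\]
Fix $\tau\in\cB$ such that all diagonal entries of $a(\tau)$ are large, and let $t_j=|\tau^{-1}(j)\setminus V_j|$.
As $\tau$ is balanced, $a_{jj}(\tau)=1-qt_j/n$, and so $t_j\in T$.

For a move $(v,j)$ with $\tau(v)=j$, let $A_{v,j}$ be the event that no edge blocking $(v,j)$ has its other $k-1$
entries in $V_j\cap\tau^{-1}(j)$. Such an edge would be monochromatic under $\tau$, so $\tau\in\cC^*$ implies all
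the events $A_{v,j}$. Moreover,
\[
\pr[A_{v,j}]=\exp\bigl(-\lambda k(n/q-t_j)^{k-1}\bigr)=p_{t_j},
\]
and $A_{v,j}$ occurs whenever $(v,j)$ is free. It follows that
\[
\Erw\bigl[2^{-\one\{(v,j)\text{ is free}\}}\,\one\{A_{v,j}\}\bigr]=p_{t_j}-p/2.
\]
For each of the $N-t_j$ moves $(v,j)$ with $\tau(v)\neq j$ we just use
$\Erw[2^{-\one\{(v,j)\text{ is free}\}}]=1-p/2$. By independence,
\[
\Erw\bigl[2^{-F}\one\{\tau\in\cC^*\}\bigr]\leq\prod_{j=1}^q(p_{t_j}-p/2)^{t_j}(1-p/2)^{N-t_j}.
\]
The sets $\tau^{-1}(j)\setminus V_j$ determine $\tau$, so at most $\prod_j\binom N{t_j}$ maps $\tau$ give rise to
the same $t_1,\ldots,t_q$. Summing over $\tau$, we obtain
\begin{equation}\label{eqProduct}
\Erw\bigl[2^{-F}|\cC^*|\bigr]\leq\Bigl(\sum_{t\in T}S_t\Bigr)^q,
\qquad\text{where}\quad S_t=\binom Nt(p_t-p/2)^t(1-p/2)^{N-t}.
\end{equation}

If $t\geq enp^{0.9}$, then $S_t\leq(enp^{0.9}/t)^t\leq1$. If $t<enp^{0.9}$, then Bernoulli's inequality gives
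\[
\ln\frac{p_t}p=\bigl(1-(1-qt/n)^{k-1}\bigr)k\ln q\leq\frac{k^2qt}n\ln q\leq ek^2q^{1-0.9k}\ln q\leq9eq^{-1.7}\ln q.
\]
In this case $p_t-p\leq pq^{-3/2}$, and the binomial theorem yields
\[
S_t\leq(1+p_t-p)^N\leq\exp(pq^{-3/2}n).
\]
Thus $S_t\leq\exp(pq^{-3/2}n)$ for all $t\in T$. Since $|T|\leq n$ and $qp=\eps$, the lemma follows
from~\eqref{eqProduct}.\qed

\section{The second moment}\label{Sec_second}

\subsection{Overview}

We turn to Proposition~\ref{Prop_second}, which bounds the contribution of far pairs to $\Erw[Z^2]$.
For $x\in[0,1]$ define
\[
\phi(x)=x\ln(qx)-x+1/q,\qquad\psi(x)=x^k-q^{-k}-kq^{1-k}(x-1/q).
\]
Both functions are convex and vanish at $1/q$ together with their first derivatives. In particular, they are
non-negative. For a probability vector $(r_1,\ldots,r_q)$ we have
\begin{equation}\label{eqRow}
\sum_j\phi(r_j)=\ln q+\sum_jr_j\ln r_j,\qquad\sum_j\psi(r_j)=\sum_jr_j^k-\eps.
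\end{equation}
For a doubly stochastic $q\times q$ matrix $a$, let $\Phi(a)=\sum_{i,j}\phi(a_{ij})$ and
$\Psi(a)=\sum_{i,j}\psi(a_{ij})$. Finally, put
\[
b=\ln q+q^{-3/2}.
\]
We need a routine summation estimate and a comparison between $\Phi$ and $\Psi$.

\begin{lemma}\label{Lemma_sum}
For each fixed $\theta\in(0,1)$ we have $\sum_{\tau\in\cB}\exp\bigl(\theta n\Phi(a(\tau))/q\bigr)=O(|\cB|)$.
\end{lemma}

\begin{lemma}\label{Lemma_max}
If $a$ is doubly stochastic and some row of $a$ has no large entry, then $b\Psi(a)\leq\Phi(a)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{Prop_second}]
Let $\tau\in\cB$ be far and write $a=a(\tau)$. By inclusion--exclusion and~\eqref{eqRow}, a uniformly random tuple
is monochromatic under neither $\sigma$ nor $\tau$ with probability
\[
1-2\eps+q^{-k}\sum_{i,j}a_{ij}^k=(1-\eps)^2+\eps\Psi(a)/q.
\]
Define $\theta$ by $\theta b=c\eps/(1-\eps)^2$. Then $0<\theta<1$, because
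$c\eps/(1-\eps)^2\leq(1-q^{-2})^{-2}\ln q<b$. Using $1+x\leq e^x$ and then Lemma~\ref{Lemma_max}, we find
\[
\frac{\pr_\sigma[\tau\text{ colors }\cH]}{(1-\eps)^m}
=\Bigl(1+\frac{\eps\Psi(a)}{q(1-\eps)^2}\Bigr)^m
\leq\exp\bigl(\theta nb\Psi(a)/q\bigr)\leq\exp\bigl(\theta n\Phi(a)/q\bigr).
\]
Summing over the far maps $\tau$ and applying Lemma~\ref{Lemma_sum} gives
$\Erw_\sigma[\Zfar]=O(|\cB|(1-\eps)^m)=O(\Erw[Z])$.
\end{proof}

The proofs of both lemmas use the following form of the inequality $\ln u\leq u-1$:
\begin{equation}\label{eqTangent}
x\ln(x/y)\geq x-y\qquad(x\geq0,\ y>0).
\end{equation}

\subsection{The sum over overlaps: proof of Lemma~\ref{Lemma_sum}}

Put $\mu=n/q^2$. We group the maps $\tau$ by the matrix $M=(n/q)a$, where $a=a(\tau)$. It has non-negative integer
entries, and all its row and column sums equal $n/q$. Applying~\eqref{eqTangent} with $x=\sqrt{M_{ij}}$ and
$y=\sqrt\mu$ gives the usual comparison of relative entropy with Hellinger distance:
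\[
\frac nq\Phi(a)=\sum_{i,j}\Bigl(M_{ij}\ln\frac{M_{ij}}\mu-M_{ij}+\mu\Bigr)
\geq\sum_{i,j}\bigl(\sqrt{M_{ij}}-\sqrt\mu\bigr)^2.
\]
By Stirling's formula $t!=\Theta(\sqrt{t+1}\,(t/e)^t)$, valid for all integers $t\geq0$, the fraction of maps in
$\cB$ with a given $M$ is
\[
\frac{(n/q)!^{\,2q}}{n!\prod_{i,j}M_{ij}!}=O(n^{q-1/2})\,e^{-n\Phi(a)/q}\prod_{i,j}(M_{ij}+1)^{-1/2}.
\]
Hence, with $f(t)=(t+1)^{-1/2}\exp\bigl(-(1-\theta)(\sqrt t-\sqrt\mu)^2\bigr)$,
\begin{equation}\label{eqSum}
\frac1{|\cB|}\sum_{\tau\in\cB}e^{\theta n\Phi(a(\tau))/q}\leq O(n^{q-1/2})\sum_M\prod_{i,j}f(M_{ij}).
\end{equation}
Considering $t\geq\mu/4$ and $t<\mu/4$ separately shows that $\max_tf(t)=O(n^{-1/2})$.
Also $\sum_{t\geq0}f(t)=O(1)$, since for each integer $s\geq0$ the $2s+1$ terms with $s\leq\sqrt t<s+1$ contribute
$O\bigl(\exp(-(1-\theta)(s-\sqrt\mu)^2/2)\bigr)$.

The $2q-1$ entries in the last row and column of $M$ are determined by the others.
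Bound their factors by $\max_tf(t)$ and sum freely over the other entries.
This shows that the sum over $M$ in~\eqref{eqSum} is $O(n^{-(2q-1)/2})$, as required.\qed

\subsection{The overlap inequality: proof of Lemma~\ref{Lemma_max}}

Let $g=\phi-b\psi$. We must show that $\sum_{i,j}g(a_{ij})\geq0$. We first check that entries which are not large
contribute a non-negative amount, and that a row with a large entry loses very little.

\begin{claim}\label{Claim_small}
If $x\in[0,1]$ is not large, then $g(x)\geq\phi(x)/20\geq0$.
\end{claim}

\begin{proof}
We need $0.95\phi(x)-b\psi(x)\geq0$. For $0<x\leq1/\ln q$ the second derivative of this function is
\[
x^{-1}\bigl(0.95-bk(k-1)x^{k-1}\bigr)\geq x^{-1}(0.95-6bx^2)>0,
\]
because $k(k-1)x^{k-1}$ is non-increasing in $k\geq3$ when $x\leq1/2$.
The function and its first derivative vanish at $1/q$, so it is non-negative on $[0,1/\ln q]$.
If $x>1/\ln q$ is not large, then
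\[
b\psi(x)\leq bx^k\leq0.9\,bx\leq0.95\,x(\ln q-\ln\ln q-1)\leq0.95\,\phi(x).\qedhere
\]
\end{proof}

\begin{claim}\label{Claim_large}
If a probability vector $(r_1,\ldots,r_q)$ has a large entry $1-\delta$, then
$\sum_jg(r_j)\geq\delta-2q^{-3/2}$.
\end{claim}

\begin{proof}
Apply~\eqref{eqTangent} with $y=1$ to the large entry and with $y=q^{-5/2}$ to the others.
Adding these inequalities and using~\eqref{eqRow}, we get
\[
\sum_j\phi(r_j)\geq\ln q-\delta+\bigl(-2.5\,\delta\ln q+\delta-q^{-3/2}\bigr)=(1-2.5\,\delta)\ln q-q^{-3/2}.
\]
Since $k\geq3$ and $\delta<0.1$, we also have
\[
\sum_j\psi(r_j)\leq\sum_jr_j^3\leq(1-\delta)^3+\delta^3\leq1-2.7\,\delta.
\]
Therefore $\sum_jg(r_j)\geq0.2\,\delta\ln q-2q^{-3/2}\geq\delta-2q^{-3/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lemma_max}]
Fix a row $\ell$ without a large entry. For each large entry $a_{ij}$, form a group consisting of the whole of
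row $i$ and the single entry $x=a_{\ell j}$. Column $j$ sums to one, so $1-a_{ij}\geq x$.
By Claims~\ref{Claim_small} and~\ref{Claim_large}, the sum of $g$ over this group is at least
\[
x-2q^{-3/2}+\frac{\phi(x)}{20}\geq\frac{x\ln(qx)+1/q}{20}-2q^{-3/2}\geq\frac{1-1/e}{20q}-2q^{-3/2}>0,
\]
where we used $u\ln u\geq-1/e$ with $u=qx$. The groups are disjoint, because the large entries lie in distinct rows
and distinct columns. An entry outside all groups is not large, so it contributes a non-negative amount by
Claim~\ref{Claim_small}. Hence $\sum_{i,j}g(a_{ij})\geq0$.
\end{proof}

\end{document}
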